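# The price of ignoring a covariate under Weibull-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A response has Weibull-type tails given a random covariate, and one wants its *marginal* tail coefficient and its *marginal* quantile of order $1-n^{-\tau}$, $\tau>1$. We determine what the covariate is worth for this purpose. We assume that it has a density bounded below on $[0,1]^q$, that the conditional shape and log-scale are bounded and Hölder of order $s\le 1$, and that a uniform second order bound holds with index $\rho\in(-1,0)$. When the covariate is observed, the minimax error (relative error, for the quantile) is of order $(\ln n)^{\rho}$. When it is ignored, the order is $1/\ln\ln n$, and we find the exact constant. No coding of the covariate by a bounded number of values improves this order. Additive noise is far less harmful. For noise of known law with Weibull-type moment growth, we attain the rate $(\ln n)^{-r}$, where $1/r=1/s+1/|\rho|-1$, and we show that it is optimal for Gaussian noise, both up to powers of $\ln\ln n$. For $s=1$ this is the noiseless exponent.

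**Keywords:** Weibull-type distribution, return level, minimax risk, grouped covariate, errors in variables.

## 1 Introduction

A distribution function $F$ on $(0,\infty)$ is of Weibull-type, with tail coefficient $\theta>0$, when $-\ln(1-F(y))=y^{1/\theta}\ell^*(y)$ for a slowly varying $\ell^*$. Random covariates were brought into this model by de Wet *et al.* (2016), who proved asymptotic normality of kernel estimators for the conditional coefficient $\theta(x)$ and for extreme conditional quantiles. Gardes and Girard (2016) treated functional covariates, and He *et al.* (2020) linear quantile regression. In these papers the target is conditional and the covariate is recorded exactly.

In their study of sea storms, de Wet *et al.* (2016) also analyzed wave height without its covariate, the still water level, and found that a single coefficient describes the conditional tails poorly. This leaves a more basic question. *Is the analysis without the covariate adequate even for the marginal tail?* A structure must withstand all storms, so the marginal return level is often what is finally needed. Since the responses are an i.i.d. sample from the marginal law, the covariate might seem dispensable.

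The question has been debated in ocean engineering at least since Carter and Challenor (1981). Jonathan *et al.* (2008) argued that omnidirectional return values should come from a directional model. The simulations of Jones *et al.* (2016) and Mackay and Jonathan (2020) include cases in which a stationary fit does better. Jones *et al.* (2016) also note that the effect of partitioning a covariate into sectors is hard to assess. These studies compare particular estimators. We know of no result that bounds the performance of every analysis that ignores or groups the covariate.

We give such bounds for Weibull-type tails, with matching estimators. Under the assumptions listed in the abstract and made precise in Section 2, the minimax errors for the marginal tail coefficient and the marginal log-quantile are as follows.

| What is recorded with the response | Order of the minimax error |
|---|---|
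| The covariate | $(\ln n)^{\rho}$ |
| Nothing, or all coordinates but one | $1/\ln\ln n$, with exact constant |
| The best coding by $J$ values | $(\ln n)^{\rho}+J^{-s/q}/\ln\ln n$ |
| The covariate plus Gaussian noise of known variance | $(\ln n)^{-r}$, up to powers of $\ln\ln n$ |

Ignoring the covariate therefore turns the sample size needed for a given accuracy from an exponential into a double exponential. Rounding it to a fixed grid, however fine, does the same. Adding Gaussian noise of fixed variance, however large, does not.

The first line is the familiar order of the bias in univariate estimation (see e.g. Girard, 2004) and serves only as a benchmark. For univariate efficiency bounds see Beirlant *et al.* (2006). The other three lines are our contribution.

Several of the tools are borrowed. The extrapolation follows Weissman (1978), on the scale $n^{-\tau}$ used by de Valk (2016). Deconvolution kernels in regression are due to Fan and Truong (1993), and deconvolution by polynomials for compactly supported laws appears in Meister (2007). Our kernel is a fast decreasing polynomial in the sense of Ivanov and Totik (1990). The lower bounds use Le Cam's two-point method (Tsybakov, 2009), and moment matching as in Wu and Yang (2020). The difficulty particular to tails is that probabilities at neighboring covariate values differ by exponentially large factors.

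Section 2 sets up the model. Section 3 deals with ignored and grouped covariates, and Section 4 with noisy ones. Section 5 draws a consequence for design heights, and Section 6 lists what is left open. All proofs are in the appendix.

## 2 Model and marginal tail behavior

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in I\times(0,\infty)$, where $I=[0,1]^q$, and let $\bar F(y;x)=\mathbb P(Y>y\mid X=x)$. We write $\|\cdot\|$ for the maximum norm and, for a fixed $s\in(0,1]$,
$$[f]:=\sup_{x\ne z}\frac{|f(x)-f(z)|}{\|x-z\|^s}.$$
Throughout, $N:=\ln n$ and $U:=\ln\ln n$. Fix constants $g_0\in(0,1]$, $0<\theta_-<\theta_+$, $0<L\le B$, $A>0$ and $\rho\in(-1,0)$.

**Assumption $(\mathcal G)$** $X$ has a density $g\ge g_0$ on $I$.

The conditional tail is described by a shape $\theta(x)$ and a log-scale $c(x)$.

**Assumption $(\mathcal H)$** $\theta_-\le\theta\le\theta_+$, $|c|\le B$, $[\theta]\le L$ and $[c]\le L$.

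Put $V(t;x):=\theta(x)\ln t+c(x)$. This is the logarithm of the quantile of order $1-e^{-t}$ of the strict Weibull law with these parameters.

**Assumption $(\mathcal R)$** For all $x\in I$ and $t\ge1$,
$$\left|-\ln\bar F\big(e^{V(t;x)};x\big)-t\right|\le At^{1+\rho}.$$

At a given $x$, the second order condition of de Wet *et al.* (2016) with index $\rho(x)<\rho$ implies a bound of this form. We require the bound to be uniform in $x$. The half-normal, gamma and extended Weibull laws satisfy it for every $\rho\in(-1,0)$.

Let $\mathcal P$ be the class of laws satisfying the three assumptions. Denote by $Q_Y$ the marginal quantile function of $Y$. For a closed cube $\Omega\subset I$ define the convex function
$$M_\Omega(u):=\max_{x\in\Omega}\{\theta(x)u+c(x)\}.$$

**Proposition 1** *Uniformly over $\mathcal P$, as $t\to\infty$,*
$$\ln Q_Y(1-e^{-t})=M_I(\ln t)+O(t^\rho).\tag{1}$$
*In particular, $Y$ is of Weibull-type with coefficient $\theta_Y:=\max_I\theta$.*

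That the heaviest conditional tail prevails is familiar for Pareto-type laws, see e.g. Bladt and Øhlenschlæger (2024). What matters here is the curvature of $M_I$. Take $X$ uniform on $[0,1]$ and strict Weibull conditional laws with $\theta(x)=1-x^2/2$ and $c(x)=x$. Then $M_I(u)=u+1/(2u)$ for $u\ge1$, so
$$Q_Y(1-e^{-t})=t\exp\left\{\frac1{2\ln t}+O(t^\rho)\right\}.$$
Thus the marginal law of a smooth, exactly Weibull regression can violate every second order condition with negative index.

A *record* of the covariate is a variable $W$ drawn from a known conditional law given $X$, and independent of $Y$ given $X$. The statistician sees the i.i.d. pairs $(W_i,Y_i)$. Fix $\tau>1$, put $Q_n:=Q_Y(1-n^{-\tau})$, and let $\xi$ be either of the targets
$$\xi=\theta_Y\qquad\text{or}\qquad\xi=\frac{\ln Q_n}{\ln\tau}.$$
With this normalization, all our results read the same for both. The minimax risk is
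$$R_n(W):=\inf_{\hat\xi}\sup_{P\in\mathcal P}\mathbb E_P|\hat\xi-\xi|.$$
Our estimates of $\xi$ and of $\theta(x)$ are tacitly truncated to $[0,U^2]$, and set to $0$ when undefined.

## 3 Ignored and grouped covariates

Let $1/h$ be an integer and divide $I$ into cubes of side $h$. Let $W^h$ be the cube that contains $X$, so that $h=1$ means ignoring the covariate. Denote by $Y_{\Omega,k}$ the $k$-th largest response in the cube $\Omega$. For a correction $\Delta\in[0,1]$, define
$$\hat\theta_\Omega:=\frac1{\ln2}\ln\frac{Y_{\Omega,1}}{Y_{\Omega,\lceil\sqrt n\rceil}}+\Delta,\qquad\hat\theta_Y:=\max_\Omega\hat\theta_\Omega,\qquad\hat Q_n:=\max_\Omega Y_{\Omega,1}\,\tau^{\hat\theta_\Omega}.\tag{2}$$

**Theorem 1** *Under $(\mathcal G)$, $(\mathcal H)$ and $(\mathcal R)$, for every fixed $h$,*
$$R_n(W^h)\sim\frac{Lh^s}{2\ln\ln n},$$
*and this risk is attained by (2) with $\Delta=Lh^s/(2U)$. The equivalent for $h=1$ also holds for the record $W=(X^{(2)},\dots,X^{(q)})$, which omits one coordinate. These statements remain true when $(\mathcal R)$ is imposed with any $\rho\le-1$.*

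The last sentence shows that the loss is not caused by slow second order convergence. It arises when shape and scale vary together. If one of them is constant, then $M_I$ is linear on $(0,\infty)$, and the proof of Lemma 2 shows that (2) with $h=1$ and $\Delta=0$ has error $O(N^\rho)$. If both vary, a region with a smaller scale and a slightly larger shape can be masked throughout the range of the data and still determine $Q_n$.

One might hope to do better with irregular, overlapping or randomized groups. The next theorem rules this out.

**Theorem 2** *Assume $(\mathcal G)$, $(\mathcal H)$ and $(\mathcal R)$. Then $R_n(X)\asymp(\ln n)^\rho$. Moreover, for any sequence of positive integers $J_n$,*
$$\inf_WR_n(W)\asymp(\ln n)^\rho+\frac{J_n^{-s/q}}{\ln\ln n},$$
*where the infimum is over all records taking at most $J_n$ values. The two rates are attained by (2) with $\Delta=0$ and, respectively, $1/h=\lfloor e^{U^2}\rfloor$ and $1/h=\lfloor\min(J_n^{1/q},e^{U^2})\rfloor$.*

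These choices use none of $\rho,s,A,L,B,g_0,\theta_\pm$. To retain the full value of the covariate, a number of groups of order $(N^{|\rho|}/U)^{q/s}$ is necessary and sufficient.

## 4 Covariates measured with error

Now let $W=X+\varepsilon$, where $\varepsilon$ is independent of $(X,Y)$ and has a known law.

**Assumption $(\mathcal N)$** For some $\kappa\ge1$, $\mathbb E\|\varepsilon\|^k\le(\kappa k)^{\kappa k}$ for all integers $k\ge1$.

This covers all bounded errors and all errors for which $\|\varepsilon\|$ is of Weibull-type. The characteristic function may have zeros. Define $r$ and $t_n$ by
$$\frac1r=\frac1s+\frac1{|\rho|}-1,\qquad t_n:=\left(\frac N{U^{3+2/s}}\right)^{r/|\rho|}.$$
Note that $r<s$ and $r\le|\rho|$, with $r=|\rho|$ exactly when $s=1$.

Lemma 5 in the appendix, applied with $\Gamma=t_n\ln^2t_n$ and $\Gamma_0=t_n^{1+\rho}/8$, gives an explicit polynomial $p$ with
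$$p(0)=1,\qquad0\le p(v)\le\min\{1,\exp(\Gamma_0-\Gamma|v|^s)\}\quad(|v|\le1).\tag{3}$$
Put $K_x(z):=\prod_{j=1}^qp(z_j-x_j)$, and let $K_x^*$ be the polynomial that solves $\mathbb EK_x^*(z+\varepsilon)=K_x(z)$. The statistic
$$T_n(y,x):=\frac1n\sum_{i=1}^nK_x^*(W_i)\mathbf 1\{Y_i>y\}$$
is a deconvolved version of the elemental statistic of order zero in de Wet *et al.* (2016).

For $x$ in a regular grid of $I$ with mesh $1/\lceil N^{1/s}\rceil$, let $\hat V(t;x)$ be the smallest $u\in\{j/N:j=0,1,\dots,\lfloor N^2\rfloor\}$ such that $T_n(e^u,x)\le e^{-t}$. For other $x$, use a nearest grid point. The estimators are
$$\hat\theta(x):=\frac{\hat V(t_n;x)-\hat V(t_n/2;x)}{\ln2},\qquad\hat\theta_Y:=\max_x\hat\theta(x),\qquad\hat Q_n:=\max_xe^{\hat V(t_n;x)}\Big(\frac{\tau N}{t_n}\Big)^{\hat\theta(x)}.\tag{4}$$

**Theorem 3** *Assume $(\mathcal G)$, $(\mathcal H)$ and $(\mathcal R)$, and let $W=X+\varepsilon$ with a fixed, known error law. The following hold for some constant $C$ and all large $n$.*

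*(i) Under $(\mathcal N)$, the estimators (4) give $R_n(W)\le C(\ln n)^{-r}(\ln\ln n)^6$.*

*(ii) If the coordinates of $\varepsilon$ are independent centered Gaussian with variance $\sigma^2>0$, then $R_n(W)\ge C^{-1}(\ln n)^{-r}/\ln\ln n$.*

*(iii) If $|\mathbb Ee^{i\langle u,\varepsilon\rangle}|\ge c_0(1+\|u\|)^{-\beta}$ for some $c_0,\beta>0$ and all $u$, then $R_n(W)\asymp(\ln n)^\rho$.*

*The same bounds hold for estimating the function $\theta(\cdot)$ in the supremum norm.*

The exponent $r$ has the following heuristic explanation, in which logarithmic factors are dropped. A bump of height $\eta$ in the parameters has width $\eta^{1/s}$. It stands out from the second order term only at depths $t\ge\eta^{-1/|\rho|}$, where it may produce $e^{\eta t}$ times fewer exceedances than its surroundings. Polynomials of degree about $N$ can be deconvolved, and they can favor the bump by a factor $\exp(N\eta^{1/s})$. The two factors balance at $\eta=N^{-r}$.

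## 5 Application: design heights

A wall is built in meters, so the absolute error also matters. Let
$$R_n^{\rm abs}(W):=\inf_{\hat Q}\sup_{P\in\mathcal P}\mathbb E_P|\hat Q-Q_n|.$$

**Corollary 1** *Assume $(\mathcal G)$, $(\mathcal H)$ and $(\mathcal R)$. If $\theta_+<|\rho|$, then $R_n^{\rm abs}(X)\to0$. If $\theta_+<r$ and $(\mathcal N)$ holds, then $R_n^{\rm abs}(X+\varepsilon)\to0$. For every record $W$ with finitely many values, $R_n^{\rm abs}(W)\to\infty$.*

For Gaussian-like tails, with $\theta$ near $1/2$ and $\rho$ near $-1$, the covariate thus decides whether the marginal design height can be estimated uniformly consistently at all. For comparison, the univariate estimate of $\theta$ reported by de Wet *et al.* (2016) for wave heights is $0.42$.

## 6 Conclusion

In the model studied here, tail regression is needed even when no conditional quantity is wanted, and a noisy covariate is asymptotically worth much more than a rounded one. These are worst-case results with slow rates, so they do not rank methods at a given sample size. We have not found the exact power of $\ln\ln n$ in Theorem 3. The estimators (4) also require $s$, $\rho$ and the error law, and removing that requirement is an open problem.

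## Appendix

Constants depend only on those in the assumptions and on $q$, $\tau$ and the error law. Inequalities are asserted for all large $n$ or $t$, uniformly over $\mathcal P$. We begin with two tail bounds.

**Lemma 1** *There is a constant $C_0$ such that the following hold for all large $t$ and all $x\in I$.*

*(a) If $\ln y\ge V(t;x)+C_0t^\rho$, then $\bar F(y;x)\le\exp(-t-t^{1+\rho})$.*

*(b) If $\ln y\le V(t;x)-C_0t^\rho$, and $\Omega\subset I$ is a cube that contains $x$ and has side at least $\exp(-t^{1+\rho})$, then $\mathbb P(X\in\Omega,Y>y)\ge\exp(-t+t^{1+\rho})$.*

**Proof of Lemma 1**

(a) Let $t'=t+(2A+1)t^{1+\rho}\le2t$. For $C_0$ large enough,
$$V(t';x)\le V(t;x)+\theta_+(2A+1)t^\rho\le\ln y.$$
By $(\mathcal R)$, $-\ln\bar F(y;x)\ge t'-2At^{1+\rho}=t+t^{1+\rho}$.

(b) We may shrink $\Omega$ so that its side equals $\exp(-t^{1+\rho})$. Then $|V(t;z)-V(t;x)|\le t^\rho$ for $z\in\Omega$. Let $\lambda=A+q+2$ and $t'=t-\lambda t^{1+\rho}\ge t/2$. For $z\in\Omega$ and $C_0$ large enough,
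$$V(t';z)\ge V(t;x)-(2\theta_+\lambda+1)t^\rho\ge\ln y.$$
Hence $\bar F(y;z)\ge\exp\{-t+(q+2)t^{1+\rho}\}$. It remains to use $\mathbb P(X\in\Omega)\ge g_0\exp(-qt^{1+\rho})$. $\square$

**Proof of Proposition 1**

Apply (a) at every $x$, and (b) with $\Omega=I$ at a maximizer of $V(t;\cdot)$. This gives (1). The function $M_I(u)-\theta_Yu$ is convex and bounded on $[0,\infty)$, so it converges. Therefore $Q_Y(1-e^{-t})/t^{\theta_Y}$ has a positive finite limit. $\square$

Next we bound the error of the grouped estimators.

**Lemma 2** *If $\ln(1/h)\le U^2$, then outside an event of probability at most $\exp(-N^{(1+\rho)/2})$ the estimators (2) satisfy*
$$|\hat\xi-\xi|\le\max\Big\{\Delta,\ \frac{Lh^s}{U-\ln2}-\Delta\Big\}+CN^\rho.$$

**Proof of Lemma 2**

Let $t\in\{N/2,N\}$ and $k=\lceil ne^{-t}\rceil$. The number of responses in $\Omega$ that exceed $y$ is binomial. By Lemma 1, its mean is at most $ne^{-t}\exp(-t^{1+\rho})$ when $\ln y=M_\Omega(\ln t)+C_0t^\rho$. It is at least $ne^{-t}\exp(t^{1+\rho})\ge2k$ when $\ln y=M_\Omega(\ln t)-C_0t^\rho$. The inequalities of Markov and Chebyshev then give
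$$\mathbb P\big(|\ln Y_{\Omega,k}-M_\Omega(\ln t)|>C_0t^\rho\big)\le5\exp(-t^{1+\rho}).$$
There are at most $e^{qU^2}$ cubes. So, outside an event of the stated probability, we have for all $\Omega$
$$\ln Y_{\Omega,1}=M_\Omega(U)+O(N^\rho),\qquad\hat\theta_\Omega=\vartheta_\Omega+\Delta+O(N^\rho),$$
where $\vartheta_\Omega:=\{M_\Omega(U)-M_\Omega(u_0)\}/\ln2$ and $u_0:=U-\ln2$.

Let $z$ attain $M_\Omega(u_0)$. Then $\theta(z)\le\vartheta_\Omega$, and every $x\in\Omega$ satisfies
$$\{\theta(x)-\theta(z)\}u_0\le c(z)-c(x)\le Lh^s.$$
Together with the convexity of $M_\Omega$, this yields
$$\vartheta_\Omega\le\frac{M_\Omega(U+\ln\tau)-M_\Omega(U)}{\ln\tau}\le\max_\Omega\theta\le\vartheta_\Omega+\frac{Lh^s}{u_0}.$$
So $\hat\theta_\Omega$ is within the stated bound of both middle terms. Now take maxima over the cubes and use (1) at $t=\tau N$. $\square$

Because of the truncation, the exceptional event contributes $o(N^\rho)$ to the risk.

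For the lower bounds we use Le Cam's inequality in the following form. Suppose that $P_0,P_1\in\mathcal P$ give laws of $(W,Y)$ at total variation distance $o(1/n)$. Then
$$R_n(W)\ge\big(\tfrac12-o(1)\big)|\xi(P_1)-\xi(P_0)|.\tag{5}$$
Fix $\theta_0\in(\theta_-,\theta_+)$ and $1<\tau_1<\tau_2<\tau$, and put $a:=A\theta_0|\rho|$.

**Lemma 3** *Let $\zeta\ge0$ and $t_*\ge1$ satisfy $\zeta t_*^{|\rho|}\le a$. Put*
$$H_0(y)=(ye^{-c})^{1/\theta_0},\qquad H_1=\min\{H_0,\ t_*^\gamma H_0^{1-\gamma}\},\qquad\gamma=\frac\zeta{\theta_0+\zeta}.$$
*Then $H_1=H_0$ wherever $H_0\le t_*$. The survival function $e^{-H_1}$ satisfies the bound in $(\mathcal R)$ with shape $\theta_0+\zeta$ and log-scale $c-\zeta\ln t_*$.*

**Proof of Lemma 3**

The first claim is clear. At $\ln y=(\theta_0+\zeta)\ln t+c-\zeta\ln t_*$ we have $H_1(y)=t\min\{1,(t/t_*)^{\zeta/\theta_0}\}$. This equals $t$ for $t\ge t_*$. For $t<t_*$,
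$$0\le t-H_1(y)\le\frac{\zeta t}{\theta_0}\ln\frac{t_*}t\le\frac{\zeta t}{\theta_0|\rho|}\Big(\frac{t_*}t\Big)^{|\rho|}\le At^{1+\rho}.\qquad\square$$

As a first application, take $Y$ independent of a uniform $X$, with $c=0$, $t_*=\tau_2N$ and $\zeta=at_*^\rho$. The two laws in Lemma 3 are at distance $O(n^{-\tau_2})$. Their coefficients differ by $\zeta$, and their values of $\ln Q_n$ differ by $\zeta\ln(\tau/\tau_2)$. Hence
$$R_n(W)\ge C^{-1}N^\rho\quad\text{for every record }W.\tag{6}$$

All other lower bounds come from the next lemma. It hides a heavier tail in a region $S$ of small scale, and cancels its trace in the data by slightly changing the conditional laws in another region $G$.

**Lemma 4** *Let the following objects, and the record $W$, depend on $n$.*

- *Functions $\chi,\psi:I\to[0,1]$, with $\max\psi=1$, $\chi=1$ on $S:=\{\psi>0\}$, and $\chi=0$ on a nonempty Borel set $G$.*
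- *An operator $\Pi\nu(x)=\mathbf 1_G(x)\int_Sk(x,z)\nu(z)\,dz$ with $\sup_{x\in G}\int_S|k(x,z)|\,dz\le\Lambda$, where $\Lambda\ge1$.*
- *A number $\eta$ with $\eta\to0$ and $\eta/N^\rho\to\infty$.*

*Put $t_*:=(a/\eta)^{1/|\rho|}$ and suppose that*

*(a) $\eta\{[\chi]\ln(\tau N)+[\psi]\ln t_*\}\le L$;*

*(b) $\ln\Lambda=o(\eta^{1-1/|\rho|})$;*

*(c) for every bounded $\nu$ vanishing off $S$, the signed measure $\int_I\mathbb P(W\in\cdot\mid X=x)(\nu-\Pi\nu)(x)\,dx$ has total variation at most $n^{-2}\sup|\nu|$.*

*Then $\liminf R_n(W)/\eta\ge1/2$. The same holds along subsequences.*

**Proof of Lemma 4**

*Step 1: the parameters.* We have $t_*\to\infty$ and $t_*=o(N)$. Put $D:=\eta\ln(\tau_2N/t_*)>0$ and $b:=e^{L/\theta_0}$. Since $[\chi]\ge1$, (a) gives $D+\eta\ln t_*\le L\le B$. By (a) again, $(\mathcal H)$ holds for both of the pairs
$$(\theta_0,\ -D\chi)\qquad\text{and}\qquad(\theta_0+\eta\psi,\ -D\chi-\eta\psi\ln t_*).\tag{7}$$
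We work with $Z=Y^{1/\theta_0}$ and write $t=y^{1/\theta_0}$. Let $H_0(t;x)=te^{D\chi(x)/\theta_0}$ and $H_1(t;x)$ be the functions of Lemma 3 for $c=-D\chi(x)$ and $\zeta=\eta\psi(x)$. The difference
$$\nu_t(x):=e^{-H_1(t;x)}-e^{-H_0(t;x)}$$
vanishes when $x\notin S$, and also when $t\le t_*/b$.

*Step 2: the difference is masked.* For $x\in S$ and $t\le\tau_1N+1$,
$$\ln\frac{H_1(t;x)}t=\min\Big\{\frac D{\theta_0},\ \frac{D-\zeta\ln(t/t_*)}{\theta_0+\zeta}\Big\}\ge\frac\eta{\theta_+}\ln\frac{\tau_2N}{\max(t,t_*)}\ge\kappa_0\eta,\tag{8}$$
where $\kappa_0>0$ depends on $\tau_1,\tau_2,\theta_+$. Thus $H_0\ge H_1\ge t+\kappa_0\eta t$ there. Both $H_j$ are Lipschitz in $t$, with $0\le\partial_tH_j\le H_j/t\le b$. Consequently
$$|\nu_t|+|\partial_t\nu_t|\le(1+b)e^{-t-\kappa_0\eta t}\,\mathbf 1\{t\ge t_*/b\}.$$
By Fubini's theorem, $\Pi\nu_t$ is absolutely continuous in $t$ with derivative $\Pi\partial_t\nu_t$. So for $t\le\tau_1N+1$,
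$$|\Pi\nu_t|+|\partial_t\Pi\nu_t|\le\delta_ne^{-t},\qquad\delta_n:=(1+b)\Lambda e^{-\kappa_0\eta t_*/b}.\tag{9}$$
Since $\eta t_*=a^{1/|\rho|}\eta^{1-1/|\rho|}\to\infty$, (b) gives $\delta_n\to0$.

*Step 3: the two laws.* Under both, $X$ is uniform. Under $P_0$, $Z$ has conditional survival function $e^{-H_0}$. Let $\omega$ equal $1$ on $[0,\tau_1N]$, vanish beyond $\tau_1N+1$, and be linear in between. Under $P_1$, set
$$P_1(Z>t\mid X=x):=e^{-H_1(t;x)}-\omega(t)\,\Pi\nu_t(x).$$
Off $G$ the correction vanishes, and Lemma 3 gives $(\mathcal R)$ with the second pair in (7).

On $G$ we have $H_1=t$, and that pair equals $(\theta_0,0)$. By (9), the displayed function and minus its derivative both lie between $(1-\delta_n)e^{-t}$ and $(1+\delta_n)e^{-t}$. It equals $1$ at $t=0$, so it is a survival function. Its logarithm is within $2\delta_n\le At^{1+\rho}$ of $-t$ for $t\ge1$. Hence $P_0,P_1\in\mathcal P$.

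*Step 4: comparison.* For $t\le\tau_1N$, the densities of $(X,Z)$ differ by $-(\partial_t\nu_t-\Pi\partial_t\nu_t)$. By (c), this range contributes at most $(1+b)n^{-2}$ to the distance between the laws of $(W,Z)$. By (8) and (9), the event $\{Z>\tau_1N\}$ has probability at most $2n^{-\tau_1}$ under either law. The distance is therefore $o(1/n)$.

The two values of $\theta_Y$ differ by $\eta$. At $u=\ln(\tau N)$, we have $M_I(u)=\theta_0u$ under $P_0$. Under $P_1$, a point with $\psi=1$ gives
$$M_I(u)\ge(\theta_0+\eta)u-D-\eta\ln t_*=\theta_0u+\eta\ln(\tau/\tau_2).$$
By (1) and $N^\rho=o(\eta)$, the values of $\ln Q_n$ differ by at least $\eta\{\ln(\tau/\tau_2)-o(1)\}$. Apply (5), and then let $\tau_1$ and $\tau_2$ decrease to $1$. $\square$

In checking (a) we use that a $[0,1]$-valued function with Lipschitz constant $\lambda$ has $[f]\le\lambda^s$.

**Proof of Theorem 1**

The upper bound follows from Lemma 2. For the lower bound fix $\delta\in(0,1/4)$, and let
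$$\chi(x)=\min\Big\{1,\frac{(x_1/h-\delta)_+}{1-2\delta}\Big\},\qquad G=\{x_1<\delta h\}.$$
Let $\psi$ be the symmetric tent function of $x_1$ with height $1$ and support $[(1-\delta)h,h]$. In each cube $\Omega$ that meets $G$, the sets $G\cap\Omega$ and $S\cap\Omega$ have equal volume. On $G\cap\Omega$, define $\Pi\nu$ as the mean of $\nu$ over $S\cap\Omega$.

Then $\Lambda=1$, and $\nu-\Pi\nu$ integrates to zero over every cube, so (b) and (c) hold. Take $\eta=(1-3\delta)Lh^s/U$. Condition (a) holds because $[\chi]\le h^{-s}/(1-2\delta)$, $[\psi]$ is fixed, and $\ln t_*=O(\ln U)$. Apply Lemma 4 and let $\delta\downarrow0$.

For $h=1$, the conditional laws under $P_0$ and $P_1$ depend only on $x_1$. The other coordinates are then uniform and independent of $Y$, so recording them does not change the distance. This proves the second statement.

Finally let $\rho\le-1$. The class is contained in the one with index $-1/2$, so Lemmas 1 and 2 and formula (1) hold with that index. Lemma 3 holds for every $\rho<0$. In the construction above, $\eta\asymp1/U$ and $t_*\asymp U^{1/|\rho|}\to\infty$. By (8), $H_1-t\ge t/C$ on $S$ for $t\le\sqrt N$, and $H_1-t\ge t/(CU)$ for $\sqrt N\le t\le\tau_1N+1$.

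Hence $H_1-t\ge\sqrt t$ for $t_*/b\le t\le\tau_1N+1$, the only range in which the correction is nonzero. There we may replace $\delta_n$ in (9) by
$$(1+b)e^{-\sqrt t}\le\tfrac12\min(1,At^{1+\rho}).$$
Steps 3 and 4 then apply as before. $\square$

**Proof of Theorem 2**

Lemma 2 gives the upper bounds, and (6) gives the lower bound $N^\rho$.

Let $W$ take at most $J=J_n$ values, and let $E\subset L^1(I)$ be the span of the functions $x\mapsto\mathbb P(W=w\mid X=x)$. Auerbach's lemma (Lindenstrauss and Tzafriri, 1977) states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. With the Hahn–Banach theorem, it gives a basis $(\phi_i)$ of $E$, with at most $J$ elements, and functions $\phi_i^*$ such that
$$\int_I|\phi_i|=1,\qquad|\phi_i^*|\le1,\qquad\int_I\phi_i^*\phi_j=\mathbf 1\{i=j\}.$$
Divide $I$ into cubes of side $d=1/\lceil(2J)^{1/q}\rceil$. There are at least $2J$ of them, so one cube $\Omega$ satisfies $\sum_i\int_\Omega|\phi_i|\le1/2$. Put $G=I\setminus\Omega$ and
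$$\Sigma\nu:=\sum_i\phi_i^*\int_\Omega\phi_i\nu,\qquad\Pi\nu:=\mathbf 1_G\sum_{j\ge1}\Sigma^j\nu.$$
The kernel of $\Sigma^j$ has absolute row integrals at most $2^{-j}$, so we may take $\Lambda=1$. For $\phi\in E$,
$$\int_\Omega\phi\,\nu=\int_I\phi\,\Sigma\nu=\int_G\phi\,\Sigma\nu+\int_\Omega\phi\,\Sigma\nu.$$
Iterating gives $\int_\Omega\phi\,\nu=\int_G\phi\,\Pi\nu$. The measure in (c) is therefore zero whenever $\nu$ vanishes off $\Omega$.

With $x_0$ the center of $\Omega$, set
$$\chi(x)=\min\Big\{1,\Big(2-\frac{4\|x-x_0\|}d\Big)_+\Big\},\qquad\psi(x)=\Big(1-\frac{4\|x-x_0\|}d\Big)_+,\qquad\eta=\frac{Ld^s}{9U}.\tag{10}$$
Then $[\chi],[\psi]\le4d^{-s}$, so (a) holds as soon as $t_*\le N$. Also $\eta\asymp J^{-s/q}/U$.

Suppose that $R_n(W)/(N^\rho+\eta)\to0$ along a subsequence, for some choice of records. By (6), $\eta/N^\rho\to\infty$ along it. Lemma 4 then applies and gives a contradiction. $\square$

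For Theorem 3 we need the kernel polynomial and a bound on the cost of deconvolving it. We use classical polynomial inequalities of Chebyshev, Bernstein and Markov (DeVore and Lorentz, 1993), each stated where it is needed.

**Lemma 5** *If $1\le\Gamma_0\le\Gamma/2$, there is a polynomial satisfying (3) whose degree is at most $C\,\Gamma^{1/s}\Gamma_0^{1-1/s}\ln\Gamma$.*

**Proof of Lemma 5**

Let $d_*=(\Gamma_0/\Gamma)^{1/s}\le1/2$ and $d_j=2^{-j}$, and let $j_0$ be the first $j\ge1$ with $d_j\le d_*$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define
$$p_j(v):=\left(\frac{\mathsf T_{k_j}(1+d_j^2-v^2)}{\mathsf T_{k_j}(1+d_j^2)}\right)^2,\qquad k_j:=\left\lceil\frac{\Gamma d_j^s+1}{d_j}\right\rceil,\qquad p:=\prod_{j=1}^{j_0}p_j.$$
Each $p_j$ maps $[-1,1]$ into $[0,1]$, and $p_j(0)=1$. For $d\le1$,
$$\mathsf T_k(1+d^2)\ge\tfrac12(1+\sqrt2\,d+d^2)^k\ge\tfrac12e^{kd}.$$
For $d_j\le|v|\le2d_j$ it follows that $p_j(v)\le4e^{-2k_jd_j}\le e^{-\Gamma|v|^s}$. These ranges cover $d_*\le|v|\le1$, while $\Gamma|v|^s\le\Gamma_0$ for $|v|\le d_*$. This proves (3). The degree is $4\sum_jk_j$, with $k_j\le6\Gamma_0/d_*$ and $j_0\le C\ln\Gamma$. $\square$

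**Lemma 6** *Assume $(\mathcal N)$, and let $p$ satisfy (3) and have degree at most $m$, where $m\ge2$. Then $K_x^*$ exists, and $\mathbb EK_x^*(W)^2\le\exp(Cm\ln m)$ for all $x\in I$.*

**Proof of Lemma 6**

Put $m'=qm$ and $\lambda=3m'(\kappa m')^\kappa$. On polynomials $f=\sum_\alpha f_\alpha z^\alpha$ of total degree at most $m'$, use the norm $|f|_\lambda=\sum_\alpha|f_\alpha|\lambda^{|\alpha|}$. By the binomial theorem and $(\mathcal N)$,
$$\big|\mathbb E(z+\varepsilon)^\alpha-z^\alpha\big|_\lambda\le\sum_{k=1}^{|\alpha|}\binom{|\alpha|}k(\kappa m')^{\kappa k}\lambda^{|\alpha|-k}\le\lambda^{|\alpha|}\sum_{k\ge1}3^{-k}=\tfrac12|z^\alpha|_\lambda.$$
So the map $f\mapsto\mathbb Ef(\cdot+\varepsilon)$ has an inverse of norm at most $2$.

A polynomial of degree at most $m$ that is bounded by $1$ on $[0,1]$ is bounded by $7^m$ on the unit circle (Bernstein), and hence so are its coefficients. The absolute values of the coefficients of $K_x^*$ therefore sum to at most $2\lambda^{m'}\{(m+1)7^m\}^q$. Finally, $|W^\alpha|\le(1+\|\varepsilon\|)^{m'}$, and $\mathbb E(1+\|\varepsilon\|)^{2m'}\le\exp(Cm\ln m)$. $\square$

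**Proof of Theorem 3**

*Part (i).* Since $1/s+(1+\rho)(1-1/s)=|\rho|/r$, Lemma 5 gives the degree bound
$$m\le Ct_n^{|\rho|/r}U^{1+2/s}=CN/U^2.$$
By Lemma 6, uniformly in $x$ and $y$,
$$\mathbb ET_n(y,x)=\int_IK_x(z)\bar F(y;z)g(z)\,dz,\qquad\operatorname{Var}T_n(y,x)\le n^{-1+o(1)}.$$
We claim that for $t\in\{t_n/2,t_n\}$,
$$\begin{aligned}\mathbb ET_n(y,x)&\le\tfrac12e^{-t}&&\text{if }\ln y\ge V(t;x)+2C_0t^\rho,\\ \mathbb ET_n(y,x)&\ge2e^{-t}&&\text{if }\ln y\le V(t;x)-2C_0t^\rho.\end{aligned}\tag{11}$$

For the first inequality, fix $z$ and put $w=L(1+\ln t)\|z-x\|^s/\theta_-$. If $w\le1/2$, then $t'=t(1-w)$ lies in $[t/2,t]$ and $V(t';z)\le V(t;x)$. Lemma 1(a) at $(t',z)$ gives
$$\bar F(y;z)\le\exp\big(-t+3tw-\tfrac12t^{1+\rho}\big).$$
If $w>1/2$, this bound also holds, because its right side exceeds $1$. Now $3tw\le\Gamma\|z-x\|^s$ and $\Gamma_0\le t^{1+\rho}/4$. By (3), $K_x(z)\le\exp(\Gamma_0-\Gamma\|z-x\|^s)$. Hence
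$$K_x(z)\bar F(y;z)\le\exp(-t-t^{1+\rho}/4)\quad\text{for all }z\in I,$$
which proves the first inequality.

For the second, Markov's inequality gives $|p'|\le m^2$ on $[-1,1]$. So $K_x\ge2^{-q}$ on any cube of side $1/(2m^2)$ that contains $x$. This side exceeds $\exp(-t^{1+\rho})$, and $K_x\ge0$ on $I$. Lemma 1(b) completes the proof of (11).

Since $t_n=o(N)$, Chebyshev's inequality gives
$$\mathbb P\big(|T_n-\mathbb ET_n|\ge e^{-t}/2\big)\le4e^{2t}n^{-1+o(1)}=n^{-1+o(1)}.$$
The grids in $x$ and $u$ have $N^{O(1)}$ points. Thus, outside an event of probability at most $n^{-1/3}$, (11) gives
$$|\hat V(t;x)-V(t;x)|\le2C_0t^\rho+1/N$$
at all grid points, for both values of $t$. Passing to a nearest grid point changes $\theta$ by $O(1/N)$, and changes $V(t;\cdot)$ by $O(U/N)$ for $1\le t\le\tau N$. Moreover $t_n^\rho\le N^{-r}U^5$, because $r\le s\le1$. It follows that
$$\sup_x|\hat\theta(x)-\theta(x)|\le CN^{-r}U^5,\qquad\big|\ln\hat Q_n-M_I(\ln(\tau N))\big|\le CN^{-r}U^6.$$
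Formula (1) and the truncation now give (i).

*Part (ii).* For $s=1$ the claim follows from (6), so let $s<1$. We may take $q=1$, since independent uniform coordinates that do not affect $Y$ can be appended. Use (10) with $x_0=1/2$ and $d=(9N^{-r}/L)^{1/s}\to0$. Then $\eta=N^{-r}/U$, and $\eta/N^\rho\to\infty$ because $r<|\rho|$. Condition (a) of Lemma 4 holds as before. Put $v=2x-1$, $G=\{x:|v|\ge d\}$ and $m=\lceil3N/U\rceil$.

Let $f$ be a polynomial of degree at most $2m+1$, and write $f=f_0(v^2)+vf_1(v^2)$ with $f_0,f_1$ of degree at most $m$. On $[d^2,1]$, both $|f_0|$ and $d|f_1|$ are at most $\sup_G|f|$. A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\mathsf T_m|$ on the rest of the real line (Chebyshev). On $[0,d^2]$ the two bounds therefore grow by a factor of at most
$$\mathsf T_m\Big(\frac{1+d^2}{1-d^2}\Big)\le\Big(\frac{1+d}{1-d}\Big)^m\le e^{3md}.$$
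Thus $\sup_I|f|\le2e^{3md}\sup_G|f|$. The two intervals of $G$ have length at least $1/4$, so expanding $f$ in Legendre polynomials on each gives $\sup_G|f|\le4(m+1)\|f\|_{L^2(G)}$.

Let $k(x,z)=\sum_ie_i(x)e_i(z)$, where $(e_i)$ is an $L^2(G)$-orthonormal basis of the polynomials of degree at most $2m+1$. Since $k(z,z)=\sup_ff(z)^2/\|f\|^2_{L^2(G)}$, the preceding bounds and the Cauchy–Schwarz inequality give
$$|k(x,z)|\le\Lambda:=64(m+1)^2e^{6md}\quad\text{on }I\times I.$$
Hence $\ln\Lambda=O(U+N^{1-r/s}/U)$, whereas $\eta^{1-1/|\rho|}\ge N^{r(1/|\rho|-1)}=N^{1-r/s}$. As $r<s$, this proves (b).

By the reproducing property of $k$, the moments of $\nu-\Pi\nu$ of order less than $l:=2m+2$ vanish. Let $\varphi_\sigma$ be the error density, and expand $\varphi_\sigma(\cdot-x)$ in powers of $x\in[0,1]$ up to degree $l-1$. The remainder has $L^1$ norm at most
$$\frac{\|\varphi_\sigma^{(l)}\|_1}{l!}\le\frac{\sigma^{-l}}{\sqrt{l!}},$$
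because the $l$-th Hermite polynomial has Gaussian second moment $l!$. The measure in (c) thus has total variation at most
$$(1+\Lambda)\sigma^{-l}(l!)^{-1/2}\sup|\nu|=n^{-3+o(1)}\sup|\nu|.$$
Lemma 4 now gives (ii).

*Part (iii).* The lower bound is (6). For the upper bound, use (4) with $t_n=N/4$ and $K_x(z)=\phi(N^{1/s}(z-x))$. Here $\phi$ is smooth, takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]^q$ and vanishes off $[-1,1]^q$. Fourier inversion gives a solution $K_x^*$ of $\mathbb EK_x^*(z+\varepsilon)=K_x(z)$ that is bounded by $CN^{\beta/s}$.

On the support of $K_x$, $|V(t;z)-V(t;x)|\le C_0t^\rho$, so (11) follows directly from Lemma 1. The deviation probabilities are at most $4e^{2t_n}n^{-1+o(1)}=n^{-1/2+o(1)}$. The argument of part (i) gives errors $O(N^\rho)$, with no further factor since $\tau N/t_n$ is bounded.

In all three parts, the upper bounds were proved for $\sup_x|\hat\theta(x)-\theta(x)|$ as well. The lower bounds carry over to this loss, because the two shape functions are at supremum distance at least the difference of their maxima. $\square$

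**Proof of Corollary 1**

By (1), $Q_n\le CN^{\theta_+}$. Outside the exceptional events in Lemma 2 and in the proof of Theorem 3(i), the absolute errors are therefore $O(N^{\theta_++\rho})$ and $O(N^{\theta_+-r}U^6)$, respectively. On those events, truncation bounds the error by $\tau^{U^2}$, so they contribute $o(1)$.

For a record with finitely many values, take the two laws from the proof of Theorem 2. They have $\eta\asymp1/U$, so their values of $Q_n$ differ by at least $N^{\theta_0}/(CU)\to\infty$. Le Cam's inequality, applied to the target $Q_n$, completes the proof. $\square$
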